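\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\smax}{\mathrm{smax}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Ktrans}{K_{\mathsf{trans}}}
\newcommand{\Kattn}{K_{\mathsf{attn}}}
\newcommand{\Ntrans}{\bN_{\mathsf{trans}}}
\newcommand{\Nattn}{\bN_{\mathsf{attn}}}
\newcommand{\mutempl}{\mu_{\mathsf{tmplt}}}
\def\bA{{\boldsymbol A}}\def\bD{{\boldsymbol D}}\def\bE{{\boldsymbol E}}
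\def\bI{{\boldsymbol I}}\def\bK{{\boldsymbol K}}\def\bM{{\boldsymbol M}}
\def\bN{{\boldsymbol N}}\def\bX{{\boldsymbol X}}\def\bY{{\boldsymbol Y}}
\def\bZ{{\boldsymbol Z}}\def\ba{{\boldsymbol a}}\def\be{{\boldsymbol e}}
\def\bff{{\boldsymbol f}}\def\bh{{\boldsymbol h}}\def\bk{{\boldsymbol k}}
\def\bp{{\boldsymbol p}}\def\bu{{\boldsymbol u}}\def\bv{{\boldsymbol v}}
\def\bw{{\boldsymbol w}}\def\bx{{\boldsymbol x}}\def\by{{\boldsymbol y}}
\def\bz{{\boldsymbol z}}\def\bzeta{{\boldsymbol\zeta}}\def\bxi{{\boldsymbol\xi}}
\def\bone{{\boldsymbol 1}}

\title{Why do transformers generalize on unseen symbols?\\ A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Boix-Adser\`a, Saremi, Abbe, Bengio, Littwin and Susskind that ridge regression with the transformer random features kernel learns every template task and generalizes on unseen symbols. The original argument needs the analyticity of the attention kernel and a computer-generated table of its derivatives up to order ten. We replace both by one limit of the softmax. The proof gives the same error bound. It applies to every nonzero inverse temperature and positional weight, and to every non-polynomial activation with finite Gaussian second moments, which confirms a conjecture of those authors. The original statement needs corrections, chiefly to the ridge parameter and the set of test strings, and we show by counterexamples that they cannot be avoided.
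\end{abstract}

\section{Introduction}

A program computes the same thing after its variables are renamed. A model that has understood the program should therefore handle names that it never met in training. Boix-Adser\`a et al.\ \cite{BSA} showed that a wide one-layer transformer acquires this ability from sufficiently diverse data, even if only its last layer is trained. Which property of attention is responsible? And can one see it without a long computation?

This paper answers both questions. We (i) show that the attention weights, averaged over the embeddings of the variable names, determine the pattern that the names form; (ii) deduce the main theorem of \cite{BSA}, for all non-polynomial activations; and (iii) identify the ridge parameter at which its error bound holds.

\subsection{Template tasks}

A template is a string in which some positions hold wildcards. In the same/different task, for example, the template $\alpha\alpha$ has label $+1$ and the template $\alpha\alpha'$ has label $-1$. The learner sees substituted strings such as $(AA,+1)$ and $(AB,-1)$, and must then label $CC$ and $CD$. Its success is governed by the number $n$ of samples and by their diversity $\rho$, where $1/\rho$ bounds the probability that any given token is substituted.

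\subsection{Main results}

\begin{theorem}[Informal Theorem~\ref{thm:main}]
On any regression template task, and with any non-polynomial activation, ridge regression with the transformer kernel has error $O(\sqrt{\log(1/\delta)/n}+\sqrt{1/\rho})$ on unseen symbols, with probability $1-\delta$.
\end{theorem}

We keep the plan of \cite{BSA}, which is to reduce the theorem to the nonsingularity of a matrix $\bN$ indexed by the templates. Each of its three steps gets a different proof.

\paragraph{(1) One limit of the softmax reveals the template} The hardest step in \cite{BSA} is the analysis of attention. It proves that the kernel is analytic in its hyperparameters, tabulates derivatives by computer, and eliminates permutations of the templates in five stages. We instead send one positional logit to infinity. The softmax turns into the exponential of a Gaussian, whose mean tells us whether two positions hold the same symbol.

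\paragraph{(2) The MLP layer only needs non-parallel inputs} The attention layer's version of $\bN$ is a Gram matrix. So templates can be compared two at a time, and a standard Hermite argument replaces the determinant expansion that \cite{BSA} carry out for the cosine activation.

\paragraph{(3) One identity controls ridge regression} We evaluate a linear identity at two vectors. This replaces the idealized estimator of \cite{BSA}, its spectral analysis, and its comparison with the true estimator.

\subsection{Related literature}

Template tasks, the matrix $\bN$, and the approximation of the empirical kernel by a block matrix are due to \cite{BSA}, which contains the only earlier proof of the theorem that we know. We use none of its lemmas. The closest later work is by Guan and Bradic \cite{GB}, who treat logistic classification of fresh strings and refine $\rho$ by a graph of token collisions. Positive definiteness of $\bN$ is a standing assumption in their main results, and Lemmas~\ref{lem:mlp} and~\ref{lem:attn} verify it for the transformer kernel. Lazi\'c et al.\ \cite{LFGS} study a different obstacle, the collapse of unseen embeddings during training. Infinite-width attention kernels were derived in \cite{HBSN}, and \cite{BHFP} relate positivity of an attention tangent kernel to linear independence of log-sum-exp functions. For fully-connected networks, positivity of the kernel under non-polynomial activations is well known \cite{JGH,DLLWZ,CCMO}. Our Lemma~\ref{lem:mlp} adapts the usual argument by Hermite expansions and entrywise powers \cite{DFS,OS}. The use of convexity to bound an average of dependent counts goes back to Hoeffding \cite{Hoe}. The main new ingredient is the proof of Lemma~\ref{lem:attn}.

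\section{Formal definition of template tasks}\label{sec:def}

We recall the setting of \cite{BSA}. Fix finite alphabets $\cX$ of tokens and $\cW$ of wildcards.

\begin{definition}
A \textbf{template} is an element $\bz$ of $(\cX\cup\cW)^k$. For an injection $s:\cW\to\cX$, the string $\sub(\bz,s)\in\cX^k$ results from replacing each wildcard $\alpha$ by $s(\alpha)$. This string \textbf{matches} $\bz$ if no token of $s(\cW)$ occurs in $\bz$. Templates are \textbf{disjoint} if they have no matching string in common.
\end{definition}

\begin{definition}
A \textbf{template task} consists of a distribution $\mutempl$ with support $\{\bz_1,\ldots,\bz_r\}$, distributions $\mu_{sub,\bz_j}$ on injections, labels $f_*(\bz_j)\in\R$, and a noise level $\sigma\ge0$. A sample is $(\sub(\bz,s),f_*(\bz)+\xi)$, where $\bz\sim\mutempl$, $s\sim\mu_{sub,\bz}$, and $\xi\sim N(0,\sigma^2)$ is independent of both. The \textbf{data diversity} $\rho$ is defined by
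\[
1/\rho=\max_{j\in[r]}\ \max_{t\in\cX}\ \P_{s\sim\mu_{sub,\bz_j}}[t\in s(\cW)].
\]
\end{definition}

Let $\cR\subseteq\cX$ be the set of tokens that occur in at least one template. As in \cite{BSA}, the alphabet is large enough that there are two injections whose ranges avoid $\cR$ and each other.

\begin{definition}
The string $\sub(\bz,s)$ is a \textbf{clean instance} of $\bz$ if the tokens in its wildcard positions lie outside $\cR$.
\end{definition}

\paragraph{Example} Substituting unseen symbols always gives a clean instance, since the tokens of $\cR$ occur in the training distribution. A clean instance may also reuse tokens that were substituted in training. If all templates contain the same set of tokens, then every matching string is clean.

\section{Analysis for template tasks in the regression setting}

\subsection{Transformer random features kernel}

We identify a string $\bx$ with the matrix $\bX\in\{0,1\}^{k\times\cX}$ of its one-hot rows. Let $\bzeta\in\R^{\cX}$ and $\bp\in\R^k$ be independent standard Gaussian vectors. Given an inverse temperature $\beta$ and a positional weight $\gamma$, define the attention weights
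\begin{equation}\label{eq:weights}
\ba(\bx)=\smax\big(\beta(\zeta_{x_1}+\gamma p_1),\ldots,\beta(\zeta_{x_k}+\gamma p_k)\big),
\end{equation}
where $\smax(\bv)_l=e^{v_l}/\sum_m e^{v_m}$. The kernels of \cite{BSA} are
\[
\Kattn(\bx,\by)=\E\big[\ba(\bx)^T(\bX\bY^T+\gamma^2\bI)\,\ba(\by)\big],
\qquad
\Ktrans(\bx,\by)=\E[\phi(g_{\bx})\phi(g_{\by})],
\]
where $g$ is a centered Gaussian process with covariance $\Kattn$. (The Gaussian vector called $\boldsymbol m(\bX)$ there is $\bX\bzeta+\gamma\bp$.) We call the activation $\phi$ \textbf{admissible} if it is square-integrable under every centered Gaussian law and is not almost everywhere equal to a polynomial. Examples are ReLU, GELU, $\tanh$, and $\cos(b_1t+b_2)$ with $b_1\ne0$.

Both kernels are positive semidefinite. Their values depend only on which entries of the two strings are equal. In particular they are \textbf{token-symmetric}: applying the same permutation of $\cX$ to both strings does not change them.

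Given independent samples $(\bx_1,y_1),\ldots,(\bx_n,y_n)$, ridge regression with kernel $K$ outputs
\begin{equation}\label{eq:krr}
\hat f(\bx)=[y_1,\ldots,y_n]\,(\hat\bK+\lambda\bI)^{-1}\bk(\bx),
\qquad \hat K_{ii'}=K(\bx_i,\bx_{i'}),\quad k_i(\bx)=K(\bx_i,\bx).
\end{equation}

\subsection{Transformers generalize on unseen symbols}

\begin{theorem}[Generalization on unseen symbols]\label{thm:main}
Suppose that the templates are pairwise disjoint and end with the token \textup{[CLS]}. Let $\beta,\gamma\neq0$ and let $\phi$ be admissible. There is a constant $C$, depending only on $\beta,\gamma,\phi,\mutempl,f_*,\sigma$, with the following property. For $n\ge1$ and $0<\delta\le1/2$, put
\[
\epsilon=\sqrt{\log(1/\delta)/n}+\sqrt{1/\rho},\qquad \lambda=n\epsilon.
\]
Then for each clean instance $\bx$ of a template $\bz_j$, the estimator \eqref{eq:krr} with kernel $\Ktrans$ satisfies
\[
|\hat f(\bx)-f_*(\bz_j)|\le C\epsilon
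\]
with probability at least $1-\delta$.
\end{theorem}

The proof works for any larger $\epsilon$ too, so a lower bound on $\rho$ is enough to choose $\lambda$.

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Theorem~3.4 of \cite{BSA} asserts the same error bound for $\phi(t)=\cos(b_1t+b_2)$ and almost every $(\beta,\gamma,b_1,b_2)$, with probability $1-\delta-e^{-cn}$. Theorem~\ref{thm:main} covers every choice with $\beta\gamma b_1\ne0$ and has no $e^{-cn}$ term. It departs from the printed statement in three places. In each of them the printed statement is false, as Appendix~\ref{app:counter} shows.
\begin{itemize}
\item \textit{Test strings.} The printed statement allows every matching string. Its proof uses cleanness implicitly (in Claim~D.3 there), and without it the bound fails for every $\lambda$.
\item \textit{Ridge parameter.} The printed statement has a constant $\lambda$, and its proof takes $\lambda=\Theta(n)$. Neither choice gives the bound. Any choice that does must depend on both $\rho$ and $\delta$.
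\item \textit{Confidence level.} The bound fails as $\delta\to1$, so we take $\delta\le1/2$.
\end{itemize}
\end{remark}

\paragraph{Proof outline} Fix injections $s,s'$ whose ranges avoid $\cR$ and each other. For a token-symmetric kernel $K$, define $\bN\in\R^{r\times r}$ by $N_{jj'}=K(\sub(\bz_j,s),\sub(\bz_{j'},s'))$. By token symmetry,
\begin{equation}\label{eq:N}
K(\bx,\bx')=N_{jj'}\quad\text{if $\bx,\bx'$ are clean instances of $\bz_j,\bz_{j'}$ that share no token outside $\cR$.}
\end{equation}
We write $\Nattn$ and $\Ntrans$ for the matrices of our two kernels.

\textit{(1) Sufficient condition.} When $\rho$ is large, \eqref{eq:N} applies to most pairs of samples. Ridge regression then behaves like a linear system with matrix $\bN$.

\begin{lemma}[Nonsingularity of $\bN$ suffices]\label{lem:krr}
Let $K$ be positive semidefinite and token-symmetric, with $\bN$ nonsingular. Then the conclusion of Theorem~\ref{thm:main} holds for $K$, with $C$ depending only on $\mutempl$, $f_*$, $\sigma$, $\|\bN^{-1}\|$ and $\kappa=\max_{\bx}K(\bx,\bx)$.
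\end{lemma}

\textit{(2) The transformer kernel meets the condition.} The MLP layer turns pairwise independence into linear independence, and the attention layer supplies pairwise independence.

\begin{lemma}[MLP layer]\label{lem:mlp}
If $\Nattn$ is the Gram matrix of nonzero, pairwise non-parallel vectors and $\phi$ is admissible, then $\Ntrans$ is positive definite.
\end{lemma}

\begin{lemma}[Attention layer]\label{lem:attn}
If the templates are pairwise disjoint and end with \textup{[CLS]}, and $\beta,\gamma\ne0$, then $\Nattn$ is the Gram matrix of nonzero, pairwise non-parallel vectors.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:krr}, \ref{app:mlp} and~\ref{app:attn}. Together they give Theorem~\ref{thm:main}, since for $K=\Ktrans$ both $\bN$ and $\kappa$ are determined by $\beta,\gamma,\phi$ and the templates.

\section{Discussion}

The proof isolates what attention contributes. Two positions that hold the same symbol receive the same random token logit, which cancels in the ratio of their attention weights. Averaging over the symbol's embedding does not disturb this cancellation, and the positional logits let us test for it at any pair of positions. Both hyperparameters are needed. If $\beta=0$ or $\gamma=0$, the kernel is unchanged by reordering one of its arguments, so it cannot distinguish $ABA$[CLS] from $BAA$[CLS]. Like the original theorem, ours concerns the infinite-width kernel and gives no explicit bound on $\|\Ntrans^{-1}\|$. It would be interesting to bound this norm in terms of the number and length of the templates.

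\appendix

\section{Ridge regression with a nonsingular template matrix (Proof of Lemma~\ref{lem:krr})}\label{app:krr}

The symbol $\lesssim$ hides constants of the kind allowed in the lemma. Put $L=\log(1/\delta)\ge\log2$, so that $1+L+n/\rho\lesssim n\epsilon^2$. Let $\bM\in\{0,1\}^{n\times r}$ record which template generated each sample. Then $\bM^T\bM=\diag(n_1,\ldots,n_r)$, where $n_l$ counts the samples from $\bz_l$. With $\bw=(\hat\bK+\lambda\bI)^{-1}\bk(\bx)$, the label vector $\bff=(f_*(\bz_l))_{l\in[r]}$ and the noise vector $\bxi$, we have
\[
\hat f(\bx)-f_*(\bz_j)=\bff^T(\bM^T\bw-\be_j)+\bxi^T\bw.
\]
The noise is Gaussian and independent of $\bw$, so $|\bxi^T\bw|\lesssim\sqrt L\,\|\bw\|$ with probability at least $1-\delta/3$. It therefore suffices to show that, with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:goal}
\|\bw\|\lesssim1/\sqrt n\qquad\text{and}\qquad\|\bM^T\bw-\be_j\|\lesssim\epsilon.
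\end{equation}
Let $c_0>0$ be a small constant. If $\epsilon\ge c_0$, then \eqref{eq:goal} follows from $\|\bw\|\le\kappa\sqrt n/\lambda$ and $\|\bM\|\le\sqrt n$. Otherwise $n\ge L/c_0^2$. Writing $\mu_0=\min_l\mutempl(\bz_l)$, Hoeffding's inequality then gives $\min_l n_l\ge n\mu_0/2$, except with probability $re^{-n\mu_0^2/2}\le\delta/3$.

\paragraph{Few samples collide} Say that sample $i$ \emph{hits} a string $\bx'$ if some wildcard position of $\bx_i$ holds a token of $\cR$ or of $\bx'$. Let $H(\bx')$ count the samples that hit $\bx'$. The samples hit a fixed string independently, each with probability at most $q=(|\cR|+k)/\rho$. Hence $\E e^{H(\bx)}\le(1+2q)^n\le e^{2nq}$, and conditioning on sample $i$ gives $\E e^{H(\bx_i)}\le e^{1+2nq}$. By convexity, the average
\[
T=\frac12H(\bx)+\frac1{2n}\sum_{i=1}^nH(\bx_i)
\]
also has $\E e^T\le e^{1+2nq}$. By Markov's inequality, $T\le1+2nq+\log(3/\delta)\lesssim n\epsilon^2$, except with probability $\delta/3$.

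Set $\bE=\hat\bK-\bM\bN\bM^T$ and $\bh=\bk(\bx)-\bM\bN\be_j$. Their entries are at most $2\kappa$ in absolute value. By \eqref{eq:N}, $E_{ii'}=0$ unless $i$ hits $\bx_{i'}$ or $i'$ hits $\bx_i$. Since $\bx$ is clean, $h_i=0$ unless $i$ hits $\bx$. Thus
\begin{equation}\label{eq:small}
\|\bE\|_F^2+n\|\bh\|^2\le16\kappa^2nT\lesssim\lambda^2.
\end{equation}

\paragraph{One identity, used twice} For every $\bv\in\R^n$, the definitions give
\begin{equation}\label{eq:identity}
(\hat\bK+\lambda\bI)(\bv-\bw)-\bM\bN(\bM^T\bv-\be_j)=(\bE+\lambda\bI)\bv-\bh.
\end{equation}
By \eqref{eq:small}, the right side has norm $\lesssim\lambda/\sqrt n$ whenever $\|\bv\|\lesssim1/\sqrt n$.

First take $\bv=\bM\be_j/n_j$, which has norm $n_j^{-1/2}\lesssim1/\sqrt n$. The second term on the left vanishes. Since $\hat\bK\succeq0$, we get $\|\bv-\bw\|\lesssim1/\sqrt n$, and so $\|\bw\|\lesssim1/\sqrt n$.

Now take $\bv=\bw$. The first term on the left vanishes. The least singular value of $\bM\bN$ is at least $\sqrt{n\mu_0/2}\,/\|\bN^{-1}\|$, so $\|\bM^T\bw-\be_j\|\lesssim\lambda/n=\epsilon$. This proves \eqref{eq:goal}. \qed

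\section{Positivity after the MLP layer (Proof of Lemma~\ref{lem:mlp})}\label{app:mlp}

We use two standard facts \cite[Section~11.2]{OD}. The normalized Hermite polynomials $h_0,h_1,\ldots$ form an orthonormal basis of $L^2(N(0,1))$. If $U,V$ are jointly Gaussian with mean $0$, variance $1$ and correlation $t$, then $\E[h_d(U)h_{d'}(V)]$ equals $t^d$ for $d=d'$ and $0$ otherwise.

Write $\bA=\Nattn$. Let $\tau_j^2$ be the common value of $\Kattn(\bx,\bx)$ on clean instances of $\bz_j$. By Cauchy--Schwarz, $\tau_j^2\ge A_{jj}>0$. Expanding $\phi(\tau_j\,\cdot)=\sum_dc_{j,d}h_d$ gives
\[
\Ntrans=\sum_{d\ge0}\bD_d\,\bA^{\circ d}\,\bD_d,\qquad\bD_d=\diag\big(c_{j,d}/\tau_j^d\big)_{j\in[r]},
\]
where $\bA^{\circ d}$ is the entrywise power. Each $\bA^{\circ d}$ is a Gram matrix of tensor powers, so it is positive semidefinite. By hypothesis $|A_{ij}|<\sqrt{A_{ii}A_{jj}}$ for $i\ne j$. Hence $\bA^{\circ d}$, rescaled to have unit diagonal, tends to $\bI$, and so $\bA^{\circ d}$ is positive definite for all large $d$.

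If $\bu^T\Ntrans\bu=0$, it follows that $\bD_d\bu=0$ for all large $d$. Since $\phi$ is not a polynomial, each $j$ has $c_{j,d}\ne0$ for infinitely many $d$. Therefore $\bu=0$. \qed

\section{Averaged attention determines the template (Proof of Lemma~\ref{lem:attn})}\label{app:attn}

Give each wildcard $\alpha$ its own independent standard Gaussian $\zeta_\alpha$, so that \eqref{eq:weights} defines $\ba(\bz)$ for a template $\bz$. Average over these variables alone:
\[
\bar\ba_{\bz}(\omega)=\E_{\bzeta_{\cW}}[\ba(\bz)],\qquad\omega=(\bp,\bzeta_{\cR}).
\]
This is a probability vector, and it is continuous in $\omega$ by dominated convergence.

\paragraph{$\Nattn$ is a Gram matrix} Let $\bZ_j\in\{0,1\}^{k\times\cR}$ be the one-hot matrix of $\bz_j$, with zero rows at the wildcards. The strings $\bx=\sub(\bz_i,s)$ and $\by=\sub(\bz_j,s')$ share no token outside $\cR$, even when $i=j$. So $\bX\bY^T=\bZ_i\bZ_j^T$, and given $\omega$ the vectors $\ba(\bx)$ and $\ba(\by)$ are independent, with means $\bar\ba_{\bz_i}$ and $\bar\ba_{\bz_j}$. Consequently
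\[
(\Nattn)_{ij}=\E_\omega\big[\bar\ba_{\bz_i}^T(\bZ_i\bZ_j^T+\gamma^2\bI)\,\bar\ba_{\bz_j}\big]=\langle\bv_i,\bv_j\rangle_{L^2},
\qquad\bv_j=\big(\bZ_j^T\bar\ba_{\bz_j},\ \gamma\,\bar\ba_{\bz_j}\big).
\]
The last $k$ coordinates of each $\bv_j$ sum to $\gamma\ne0$. So $\bv_j\neq0$, and if $\bv_i$ and $\bv_j$ are parallel then they are equal. In that case $\bar\ba_{\bz_i}=\bar\ba_{\bz_j}$ for almost every $\omega$, and by continuity for every $\omega$. Templates that differ only by a renaming of wildcards are not disjoint. It thus remains to recover $\bz$, up to renaming, from the function $\bar\ba_{\bz}$.

\paragraph{Reading off the template} Fix positions $l\ne m$ and take $\bp=t\be_m/(\beta\gamma)$. As $t\to\infty$,
\[
e^t\,\ba(\bz)_l=\frac{e^{\beta\zeta_{z_l}}}{e^{\beta\zeta_{z_m}}+e^{-t}\sum_{l'\ne m}e^{\beta\zeta_{z_{l'}}}}\ \nearrow\ e^{\beta(\zeta_{z_l}-\zeta_{z_m})}.
\]
By monotone convergence, $\bar\ba_{\bz}$ determines the functions
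\[
F_{lm}(\bzeta_{\cR})=\E_{\bzeta_{\cW}}\big[e^{\beta(\zeta_{z_l}-\zeta_{z_m})}\big].
\]
First let $m=k$, the position of [CLS]. Then $e^{\beta\zeta_{\mathrm{[CLS]}}}F_{lk}$ is the function $e^{\beta\zeta_{z_l}}$ if $z_l\in\cR$, and is constant if $z_l$ is a wildcard. Since $\beta\ne0$, this identifies the wildcard positions and the token at every other position. Next let $l$ and $m$ both be wildcard positions. Then $F_{lm}=1$ if $z_l=z_m$, and $F_{lm}=e^{\beta^2}\neq1$ otherwise. This determines $\bz$ up to renaming. \qed

\section{The corrections to the statement are necessary}\label{app:counter}

This appendix justifies Remark~\ref{rem:compare}. It is not used in the proof of Theorem~\ref{thm:main}. By ``the bound'' we mean error at most $C\sqrt{\log(1/\delta)/n}+C\sqrt{1/\rho}$ with probability at least $1-\delta-e^{-cn}$.

Take $K=\Ktrans$ with $\phi(t)=\cos(b_1t+b_2)$, and omit the final [CLS] when writing strings. At $(\beta,\gamma,b_1,b_2)=(0,1,1,\pi/4)$ the attention weights are uniform, and
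\[
K(\bx,\by)=\tfrac12\E\cos(g_{\bx}-g_{\by})=\tfrac12\exp\big(-\|\bX^T\bone-\bY^T\bone\|^2/(2k^2)\big).
\]
For distinct tokens $B,D,F,G$, the three differences
\[
\Delta=K(DB,BB)-K(FG,BB),\quad\Delta'=K(DB,DG)-K(DB,FG),\quad\eta=K(D,D)-K(D,F)
\]
are therefore positive at this point, and by continuity on a neighborhood of it. The examples below apply to all parameters in that neighborhood with $\beta\gamma b_1\ne0$. These form a set of positive measure, on which $\bN\succ0$.

\subsection{The test string must be clean}

Take equally likely templates $\bz_1=\alpha\alpha'$ and $\bz_2=BB$, with labels $0$ and $1$ and with $\sigma=0$. Draw the substitutions uniformly from a large set of tokens that excludes $B,D,F,G$ and [CLS]. The string $DB$ matches $\bz_1$ but is not clean. Write $\hat f=\sum_i\theta_iK(\bx_i,\cdot)$, and let $u_j$ be the sum of the $\theta_i$ over the samples from $\bz_j$. For every data set and every $\lambda$, token symmetry gives
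\begin{equation}\label{eq:counter}
\begin{bmatrix}\hat f(FG)\\ \hat f(BB)\end{bmatrix}=\bN\begin{bmatrix}u_1\\u_2\end{bmatrix},
\qquad\hat f(DB)=\hat f(FG)+\Delta u_2.
\end{equation}
If the errors at $FG$ and $BB$ tend to $0$, then $u_2\to(\bN^{-1})_{22}$, and so $\hat f(DB)\to\Delta(\bN^{-1})_{22}>0$. The label of $DB$ is $0$. Hence the bound with $\delta=1/4$ cannot hold at all three strings as $n,\rho\to\infty$.

\subsection{The ridge parameter must depend on $\rho$}

Modify this task so that $(\alpha,\alpha')$ is replaced by $(D,B)$ with probability $1/\rho$, all other tokens being rarer. Let $\rho\to\infty$ and $n/\rho\to\infty$. Let $n_3$ count the samples equal to $DB$, and move their coefficients from $u_1$ into a new sum $u_3$. Then \eqref{eq:counter} holds up to errors $O(|u_3|)$, and $\hat f(DG)-\hat f(FG)=\Delta'u_3$.

Suppose that the bound holds with $\delta=1/4$ at the clean strings $FG$, $DG$ and $BB$. With positive probability, all three errors are $O(\rho^{-1/2})$ and $n_3\ge n/(4\rho)$. On this event $u_3=O(\rho^{-1/2})$, so $u_2$ and $\hat f(DB)$ have the same positive limits as before. The normal equations $\lambda\theta_i=y_i-\hat f(\bx_i)$ give
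\[
\lambda u_2=n_2\big(1-\hat f(BB)\big),\qquad\lambda u_3=-n_3\hat f(DB).
\]
The first forces $\lambda=O(n/\sqrt\rho)$ and the second forces $\lambda=\Omega(n/\sqrt\rho)$. In this regime the choice of $\lambda$ in Theorem~\ref{thm:main} is thus the only possible one, up to constants.

\subsection{The ridge parameter must depend on $\delta$}

Take the single template $\alpha$ with label $1$ and $\sigma=1$, and substitute uniformly from $\rho=n$ tokens other than [CLS]. Here $\bN$ is a number $N>0$, and $\hat K_{ii'}=N+\eta\,1(\bx_i=\bx_{i'})$. Suppose that the bound holds with a $\lambda$ that does not depend on $\delta$.

For an unseen $\bx$, the mean of $\hat f(\bx)$ given the inputs is $N\bone^T(\hat\bK+\lambda\bI)^{-1}\bone$. This is at most $Nn/(Nn+\lambda)$, because $\hat\bK\succeq N\bone\bone^T$. So the error is at least $\lambda/(Nn+\lambda)$ with probability at least $1/2$, and the bound with $\delta=1/4$ forces $\lambda=O(\sqrt n)$.

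Now fix an $\bx$ in the support of the training distribution, and let $I=\{i:\bx_i=\bx\}$ and $m=\lceil\sqrt n\rceil$. The event $|I|=m$ has probability at least $m^{-m}/e$. On this event $\bk(\bx)=\hat\bK\bone_I/m$ and $\hat\bK\succeq\eta\bone_I\bone_I^T$, so $\bw=(\hat\bK+\lambda\bI)^{-1}\bk(\bx)$ satisfies
\[
\sqrt m\,\|\bw\|\ge\bone_I^T\bw=1-\frac\lambda m\bone_I^T(\hat\bK+\lambda\bI)^{-1}\bone_I\ge\frac{\eta m}{\eta m+\lambda}=\Omega(1).
\]
Given such inputs, $\hat f(\bx)$ is Gaussian with variance $\Omega(1/m)$, so its error exceeds $1$ with probability at least $e^{-O(m)}$. Overall, the error exceeds $1$ with probability at least $e^{-C'\sqrt n\log n}$ for a constant $C'$. Taking $\delta$ to be a third of this number contradicts the bound for large $n$.

\subsection{The parameter $\delta$ cannot approach $1$}

In the last task take $\sigma=0$, $\rho=n^6$ and $\delta=1-n^{-3}$. The bound promises error $O(n^{-2})$ with probability at least $n^{-3}-e^{-cn}$. But the samples are all distinct except with probability at most $n^{-4}$. When they are distinct, the error on an unseen string is $(\eta+\lambda)/(Nn+\eta+\lambda)=\Omega(1/n)$, whatever the value of $\lambda$.

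\end{document}
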